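# SYMMETRIC NEWTON SYSTEMS WITHOUT RESCALING IN LONG-STEP METHODS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

In the long-step framework of Burer and Monteiro, each iterate is rescaled into a set on which the Newton system is symmetric positive definite and the central path map measures centrality exactly. We prove that, for matrices of order $n\ge2$ and for every map in the framework, such a set contains no neighborhood of any central pair. We then allow a centrality error $\varepsilon$ on the set of all pairs in the wide neighborhood with $\operatorname{cond}X\le K$, where $K>1$. Among maps that induce the usual gap and neighborhood, the least value of the framework's complexity constant is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$, with $n$, $K$ and the neighborhood fixed. This order is attained by the analytic map $t^{-1}\log(\exp(tXS-\log X)X)$, where $t$ is a function of the gap. For a suitable $t$, depending only on $n$, the algorithm's parameters and two numbers computed from the starting point, Newton's method on this one map has symmetric positive definite systems and reduces the gap by $2^{-L}$ in $\mathcal O(nL)$ long steps, with no rescaling.

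KEY WORDS: semidefinite programming, long-step methods, central path maps, scaling, symmetric Schur complement, lower bounds

## 1 Introduction

A long-step method for linear programming applies Newton's method to one fixed map, the componentwise product of the primal and dual variables. Its linear systems are symmetric positive definite, and it reduces the duality gap by a factor $2^{-L}$ in $\mathcal O(nL)$ iterations. In semidefinite programming (SDP), the product $XS$ must be replaced by a map $\Phi(X,S)$ with symmetric values. Many choices have been studied (see for example [1, 12, 13, 16]).

The published analyses of the long-step method change the map at every iteration, replacing it by $\Phi(PXP^T,P^{-T}SP^{-1})$ for a matrix $P$ adapted to the iterate [4, 12, 14]. The best of their bounds is $\mathcal O(nL)$, for the Nesterov–Todd scaling [14]. The faster variant in [10], which modifies the right-hand side, also rescales. A fixed $P$ is known to suffice in narrower neighborhoods [11, 12], but the Newton systems are then nonsymmetric in general.

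Burer and Monteiro [4] identified what the rescaling has to accomplish for a general $\Phi$. It must move the iterate into a set $\mathcal C_0$ on which

* the Newton system is symmetric positive definite, and
* the smallest eigenvalue of $\Phi$ gives the scale-invariant measure of centrality.

Under further regularity assumptions they prove an $\mathcal O(\Omega(\gamma)L)$ iteration bound, where $\Omega(\gamma)$ measures the second derivative of $\Phi$. The sets $\mathcal C_0$ in their examples have empty interior, since $XS$ is required to be symmetric or triangular. As $\Phi$ is arbitrary in the framework, one may hope that a better map has a set $\mathcal C_0$ so large that rescaling becomes unnecessary. We prove three results on this question, for $n\ge 2$.

1. No such map exists. Whatever $\Phi$ is, no pair with $XS=\nu I$ is an interior point of $\mathcal C_0$ (Theorem 3.4).

2. Suppose the second requirement is imposed only up to an error $\varepsilon$, on all pairs of the wide neighborhood with $\operatorname{cond}X\le K$, where $K>1$. For small $\varepsilon$, every map inducing the usual gap and neighborhood has $\Omega(\gamma)\ge c(K)/(n\varepsilon)$ (Theorem 3.5). The order $1/\varepsilon$ is attained when $n$, $K$ and $\gamma$ are fixed (Theorem 4.6).

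3. The growth of $\Omega(\gamma)$ need not slow the algorithm. Consider
$$\Psi(X,S)=\frac1t\log\Big(X^{1/2}\exp\big(tX^{1/2}SX^{1/2}-\log X\big)X^{1/2}\Big),\tag{1}$$
where $t$ is an explicit, sufficiently large function of the gap. The unscaled long-step method based on $\Psi$ has symmetric positive definite Newton systems and needs $\mathcal O(nL)$ iterations (Theorem 4.4). The function $t$ depends on the starting point only through $\operatorname{cond}X^0$ and the initial gap. If these are normalized once, a single map serves all problems of order $n$ and all $L$, for given algorithm parameters.

We know of no earlier polynomial long-step method for SDP that is Newton's method on a fixed smooth map and has symmetric systems. The result concerns iteration counts, and we claim no practical advantage for (1).

The closest earlier construction is that of Chua [5, 6]. He obtains weighted centers from barriers built on principal minors, and a target map from an ordered Schur decomposition of $XS$. That decomposition is not smooth at multiple eigenvalues, and all eigenvalues coincide on the central path. Such barriers are multiples of Busemann functions for the Riemannian metric of the semidefinite cone [3, 15]. We arrived at (1) by replacing them with differences of squared distances. The resulting direction is a small perturbation of a Cholesky direction of [4], for which the bound proved there is $\mathcal O(n^2L)$. Our lower bounds come from the curvature of the same metric. Curvature is used in [7] to obstruct a different object, namely good barriers for domains in curved spaces.

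Section 2 recalls the framework, Section 3 proves the lower bounds, and Section 4 studies the map (1). One technical estimate is left to the appendix.

### 1.1 Notation and Terminology

Throughout, $n\ge2$. We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\mathcal S^n_{++}$ for the positive definite ones, and $\mathcal P=\mathcal S^n_{++}\times\mathcal S^n_{++}$. The inner product is $A\bullet B=\operatorname{Tr}A^TB$, with norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the operator norm, both for matrices and for linear operators on $(\mathcal S^n,\|\cdot\|_F)$. Adjoints are marked by $*$. We put $\operatorname{cond}X=\lambda_{\max}[X]/\lambda_{\min}[X]$.

Give a tangent vector $A$ at $X\in\mathcal S^n_{++}$ the length $\|X^{-1/2}AX^{-1/2}\|_F$. The resulting Riemannian distance is
$$\operatorname{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F .$$
It is invariant under congruences and is attained by geodesics. Let $\mathcal B_r=\{X:\operatorname{dist}(I,X)<r\}$.

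We use two known inequalities (see [2] and [3, Chapter 6]). The exponential metric increasing property states that, for $X,Y,Y'\succ0$,
$$\|\log(X^{-1/2}YX^{-1/2})-\log(X^{-1/2}Y'X^{-1/2})\|_F\le\operatorname{dist}(Y,Y').\tag{2}$$
Segal's inequality states that, for $A,B\in\mathcal S^n$,
$$\|e^{A+B}\|\le\|e^{A/2}e^Be^{A/2}\|.\tag{3}$$

## 2 The Long-Step Framework

This section collects the definitions from [4] that we need and introduces the tolerance $\varepsilon$.

### 2.1 The SDP problem and central path maps

The primal and dual problems are
$$\min\{C\bullet X: A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$
with linearly independent $A_i\in\mathcal S^n$. We omit $y$, since $S$ determines it. Two pairs are *equivalent* if one is obtained from the other by a scaling $(X,S)\mapsto(PXP^T,P^{-T}SP^{-1})$ with $P$ nonsingular. A pair in $\mathcal P$ is *central* if $XS$ is a multiple of $I$.

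Let $\mathcal D$ be the union of $\mathcal P$ and the positive semidefinite pairs with $XS=0$. A *central path map* is a map $\Phi:\mathcal D\to\mathcal S^n$ with the following properties, which are Assumptions 1–4 of [4].

* **(A1)** $\Phi$ is continuous, and is of class $C^2$ on $\mathcal P$.
* **(A2)** For some homeomorphism $\varphi$ of $[0,\infty)$ and all $\nu\ge0$, the equations $\Phi(X,S)=\nu I$ and $XS=\varphi(\nu)I$ are equivalent.
* **(A3)** The gap $\mu=\operatorname{Tr}\Phi/n$ takes equal values at equivalent pairs.
* **(A4)** $\Phi$ vanishes wherever $\mu$ does.

The centrality measure $d(X,S)$ is the infimum of $\mu-\lambda_{\min}[\Phi]$ over all pairs equivalent to $(X,S)$. For $\gamma\in(0,1)$, the wide neighborhood is
$$\mathcal N(\gamma)=\{(X,S)\in\mathcal P:d(X,S)\le\gamma\mu(X,S)\}.$$

We call $\Phi$ *standard* if $\mu=X\bullet S/n$ and $d=\mu-\lambda_{\min}[XS]$. In that case $\mathcal N(\gamma)$ is the usual neighborhood $\lambda_{\min}[XS]\ge(1-\gamma)\mu$. All four maps treated in [4] are standard. Three of them have the spectrum of $XS$, and the map $(XS+SX)/2$ is covered by [4, Proposition 4.5].

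### 2.2 Admissible sets and the algorithm

Let $\Phi_x,\Phi_s$ be the partial derivatives of $\Phi$. For $\sigma\in(0,1)$, the Newton direction at a feasible pair is defined by
$$\Phi_x(\Delta X)+\Phi_s(\Delta S)=\sigma\mu I-\Phi,\qquad A_i\bullet\Delta X=0\ \ \forall i,\qquad \Delta S\in\operatorname{span}\{A_i\}.\tag{4}$$
Let $\mathcal C$ be the set of pairs in $\mathcal P$ at which $\Phi_x\Phi_s^*$ is self-adjoint and positive definite. Equivalently, $\Phi_s$ is invertible and $\Phi_s^{-1}\Phi_x$ is self-adjoint and positive definite. On $\mathcal C$, the Schur complement $[A_i\bullet\Phi_x^{-1}\Phi_s(A_j)]$ is symmetric positive definite, so (4) has a unique solution.

For $\varepsilon\ge0$, we call a set $\mathcal C_0$ *$\varepsilon$-admissible* if
$$\mathcal C_0\subseteq\mathcal C\qquad\text{and}\qquad \mu-\lambda_{\min}[\Phi]\le d+\varepsilon\mu\ \text{ on }\mathcal C_0 .$$
Assumptions 5 and 6 of [4] require $\mathcal C_0$ to be $0$-admissible.

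An iteration of the algorithm in [4] scales the current pair into $\mathcal C_0$, solves (4), and moves along the direction as far as $\mathcal N(\gamma)$ permits. The *unscaled* algorithm omits the scaling.

Finally, for $z\in\mathcal C$ and $w=(\Delta X,\Delta S)$, put
$$\|w\|_z^2=\Delta X\bullet\Phi_s^{-1}\Phi_x(\Delta X)+\Delta S\bullet\Phi_x^{-1}\Phi_s(\Delta S),\qquad \rho_z^2=\Phi_x^{-1}(\Phi)\bullet\Phi_s^{-1}(\Phi),$$
with all terms evaluated at $z$. The constant $\Omega(\gamma)$ of [4, (40)] is the infimum of the numbers $\omega>0$ such that, for all $z\in\mathcal C_0\cap\mathcal N(\gamma)$,
$$\|\hat z-z\|_z<4\rho_z/\omega\quad\Longrightarrow\quad \hat z\in\mathcal P\ \text{ and }\ \rho_z^2\,\|\Phi''(\hat z)[w,w]\|_F\le\omega\,\mu(z)\,\|w\|_z^2\ \ \forall w.\tag{5}$$
The parameter $\theta$ of [4] corresponds to $4/\omega$.

## 3 Lower Bounds for General Central Path Maps

We show here that the two conditions defining admissibility conflict near central pairs. Symmetry of the Newton system produces coordinates on $\mathcal S^n_{++}$. The centrality condition makes these coordinates nearly isometric, and curvature limits how nearly isometric they can be.

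### 3.1 Three lemmas

For $X\succ0$, define an operator on $\mathcal S^n$ by
$$\mathcal T_X(E)=\Phi_s(X^{-1/2}EX^{-1/2}),\qquad\text{with }\Phi_s\text{ evaluated at }(X,X^{-1}).$$
For a differentiable map $u:\mathcal B_r\to\mathcal S^n$, define $\mathcal J_X(E)=u'(X)[X^{1/2}EX^{1/2}]$.

**Lemma 3.1.** *Let $\Phi$ be a central path map, and suppose that $(X,X^{-1})$ is an interior point of $\mathcal C$ for every $X\in\mathcal B_r$. Then there is a $C^1$ map $u:\mathcal B_r\to\mathcal S^n$ with $\mathcal J_X=(\mathcal T_X^{-1})^*$ for all $X\in\mathcal B_r$.*

*Proof.* By (A2), $\Phi(X,X^{-1})=\nu I$ with $\nu$ independent of $X$. Near any of these pairs, the implicit function theorem solves $\Phi(X,S)=W$ by a $C^2$ function $S=\Sigma(X,W)$, and $\Sigma(X,\nu I)=X^{-1}$. The operator $\partial_X\Sigma=-\Phi_s^{-1}\Phi_x$ is self-adjoint at all nearby $(X,W)$.

Differentiate this operator with respect to $W$ at $\nu I$ in a direction $H$, and exchange the order of differentiation. It follows that the vector field
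$$X\mapsto\partial_W\Sigma(X,\nu I)[H]=X^{-1/2}\,\mathcal T_X^{-1}(H)\,X^{-1/2}$$
has a self-adjoint derivative. The ball $\mathcal B_r$ is simply connected, so this field is the gradient of a unique function vanishing at $I$. That function is linear in $H$, and we write it as $H\bullet u(X)$. Then $H\bullet\mathcal J_X(E)=\mathcal T_X^{-1}(H)\bullet E$ for all $H$ and $E$. ∎

**Lemma 3.2.** *Let $0\le\eta\le1/(4n)$. Let $\mathcal T$ be an invertible operator on $\mathcal S^n$ that fixes $I$, preserves the trace, and satisfies*
$$|\lambda_{\min}[\mathcal T(E)]-\lambda_{\min}[E]|\le\eta\|E\|_F\qquad\forall E\in\mathcal S^n.$$
*Then $\|\mathcal T\|$ and $\|\mathcal T^{-1}\|$ are at most $1+2n\eta$. In particular, $\mathcal T$ is orthogonal if $\eta=0$.*

*Proof.* Let $H\succeq0$. Since $\|H\|_F\le\operatorname{Tr}H$, we have $\mathcal T(H)\succeq-\eta(\operatorname{Tr}H)I$. For $E=\mathcal T^{-1}(H)$ we have $\lambda_{\min}[E]\ge-\eta\|E\|_F$, and hence
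$$\|E\|_F\le\sum_i|\lambda_i[E]|\le\operatorname{Tr}H+2n\eta\|E\|_F .$$
Thus $\|E\|_F\le2\operatorname{Tr}H$ and $\mathcal T^{-1}(H)\succeq-2\eta(\operatorname{Tr}H)I$.

For either sign, the operator
$$\mathcal R(E)=\frac{\mathcal T^{\pm1}(E)+2\eta(\operatorname{Tr}E)I}{1+2n\eta}$$
therefore preserves positive semidefiniteness, the trace and $I$. Let $\{x_j\}$ and $\{y_i\}$ be orthonormal eigenbases of $E$ and $\mathcal R(E)$. The matrix $[y_i^T\mathcal R(x_jx_j^T)y_i]$ is doubly stochastic and maps the eigenvalues of $E$ to those of $\mathcal R(E)$. Hence $\|\mathcal R(E)\|_F\le\|E\|_F$.

This proves the bounds on traceless matrices. They extend to $\mathcal S^n$ because $\mathcal T^{\pm1}$ fixes $I$ and preserves its orthogonal complement. ∎

The next lemma is the only place in this section where curvature enters. Its lifting argument is the standard one for quasi-isometries [9].

**Lemma 3.3.** *For every $r>0$ there is $q=q(r)\in(1,3/2]$, independent of $n$, such that no $C^1$ map $u:\mathcal B_r\to\mathcal S^n$ satisfies $\|\mathcal J_X\|\le q$ and $\|\mathcal J_X^{-1}\|\le q$ for all $X\in\mathcal B_r$.*

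*Proof.* Put $a=r/(5\sqrt2)$. For $j=1,2,3$ and $\theta_j=2\pi j/3$, let
$$X_j=\exp\left(a\begin{bmatrix}\cos\theta_j&\sin\theta_j\\ \sin\theta_j&-\cos\theta_j\end{bmatrix}\right)\oplus I_{n-2}.$$
Then $\operatorname{dist}(I,X_j)=\sqrt2\,a=r/5$. For $i\ne j$, the leading block of $X_i^{-1}X_j$ has determinant $1$ and trace $2+3\sinh^2a$. Hence $\operatorname{dist}(X_i,X_j)=\sqrt2\,a'$, where
$$\sinh(a'/2)=(\sqrt3/2)\sinh a .$$
Strict convexity of $\sinh$ on $[0,\infty)$ gives $a'>\sqrt3\,a$. Choose $q\in(1,3/2]$ with $\sqrt3\,a\,q^2<a'$.

Suppose that $u$ exists. It is a local diffeomorphism. A lift from $I$ of a segment that starts at $u(I)$ and has length $l<r/q$ has length at most $ql<r$. It therefore stays in a compact subset of $\mathcal B_r$ and can be continued to the end of the segment. These lifts define an inverse branch $g$ of $u$ on the open Euclidean ball of radius $r/q$ about $u(I)$. As this ball is convex, $\operatorname{dist}(g(y),g(y'))\le q\|y-y'\|_F$.

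The image of the geodesic from $I$ to $X_j$ has length at most $qr/5<r/q$. By uniqueness of lifts, $g(u(X_j))=X_j$. The points $y_j=u(X_j)-u(I)$ thus satisfy
$$\|y_j\|_F\le\sqrt2\,aq,\qquad\|y_i-y_j\|_F\ge\sqrt2\,a'/q\quad(i\neq j).$$
In a Euclidean space, $\sum_{i<j}\|y_i-y_j\|_F^2\le3\sum_j\|y_j\|_F^2$. This gives $a'\le\sqrt3\,aq^2$, a contradiction. ∎

### 3.2 Exact centrality

**Theorem 3.4.** *Let $\Phi$ be any central path map, and let $\mathcal C_0$ be $0$-admissible. Then no central pair is an interior point of $\mathcal C_0$.*

*Proof.* Suppose that $(X_0,\nu_0X_0^{-1})$ is an interior point. Compose $\Phi$ with the change of variables
$$(X,S)\mapsto(X_0^{1/2}XX_0^{1/2},\ \nu_0X_0^{-1/2}SX_0^{-1/2}),$$
and replace $\mathcal C_0$ by its preimage. All hypotheses are preserved, so we may assume that the point is $(I,I)$. Choose $r$ such that $(X,X^{-1})$ is interior to $\mathcal C_0$ for all $X\in\mathcal B_r$.

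Differentiating $\Phi(X,\nu X^{-1})=\varphi^{-1}(\nu)I$ at $\nu=1$ shows that $\mathcal T_X(I)=a_1I$, with $a_1$ independent of $X$. Since $\mathcal T_X$ is invertible, $a_1\ne0$.

Fix $X\in\mathcal B_r$, $E\in\mathcal S^n$ and an orthogonal matrix $O$. For small $s>0$, the pairs
$$(X,\,X^{-1/2}(I+sE)X^{-1/2}),\qquad(I,\,I+sE),\qquad(I,\,I+sOEO^T)$$
are equivalent and lie in $\mathcal C_0$. By (A3) and $0$-admissibility, the three values of $\Phi$ have the same trace and the same smallest eigenvalue. At $s=0$ they are the same multiple of $I$. Letting $s\downarrow0$, we find that
$$\mathcal T_X(E),\qquad\mathcal T_I(E),\qquad\mathcal T_I(OEO^T)$$
have the same trace and the same smallest eigenvalue. Apply Lemma 3.2 with $\eta=0$ to $\mathcal T_X\mathcal T_I^{-1}$ and to $H\mapsto\mathcal T_I(O\mathcal T_I^{-1}(H)O^T)$. It shows that these three matrices also have the same Frobenius norm.

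Thus the linear form $\operatorname{Tr}\mathcal T_X(E)$ and the quadratic form $\|\mathcal T_X(E)\|_F^2$ are independent of $X$ and invariant under orthogonal conjugation of $E$. The linear form must be $a_1\operatorname{Tr}E$, so $\mathcal T_X$ preserves the traceless subspace. The orthogonal group acts irreducibly on this subspace, so $\|\mathcal T_X(E)\|_F=a_0\|E\|_F$ there, for a constant $a_0>0$.

Let $\mathcal Q$ multiply $I$ by $a_1$ and traceless matrices by $a_0$. Then $\mathcal Q^{-1}\mathcal T_X$ is orthogonal for every $X\in\mathcal B_r$. With $u$ from Lemma 3.1, the operator $\mathcal Q\mathcal J_X=((\mathcal Q^{-1}\mathcal T_X)^{-1})^*$ is orthogonal too. The map $\mathcal Q\circ u$ contradicts Lemma 3.3. ∎

In particular, for any fixed scaling $P$ and any central pair, there are pairs arbitrarily close to it that $P$ does not carry into $\mathcal C_0$.

### 3.3 Approximate centrality

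For $\gamma\in(0,1)$ and $K>1$, let
$$\mathcal K=\mathcal K(\gamma,K)=\{(X,S)\in\mathcal P:\ \lambda_{\min}[XS]\ge(1-\gamma)X\bullet S/n,\ \ \operatorname{cond}X\le K\}.$$
This set imposes no commutation or triangularity condition.

**Theorem 3.5.** *For every $K>1$ there is $c=c(K)>0$ with the following property. Let $\gamma\in(0,1)$ and $0<\varepsilon\le c\gamma/n$. If $\Phi$ is a standard central path map for which $\mathcal C_0=\mathcal K(\gamma,K)$ is $\varepsilon$-admissible, then*
$$\Omega(\gamma)\ge\frac{c}{n\varepsilon}.$$

*Proof.* Let $r=(\log K)/\sqrt2$, so that $\operatorname{cond}X<K$ on $\mathcal B_r$. With $q=q(r)$, put
$$\eta=\frac{q-1}{2n}\le\frac1{4n},\qquad c=\frac{(n\eta)^2}{4},\qquad s=\frac{4\varepsilon}{\eta}.$$
The bound on $\varepsilon$ gives $s\le n\eta\gamma\le\gamma/4$. Suppose that (5) holds for some $\omega\le c/(n\varepsilon)=n\eta/s$.

Let $X\in\mathcal B_r$. The pair $z=(X,X^{-1})$ is an interior point of $\mathcal K$. Since $\Phi$ is standard, $\Phi(X,\nu X^{-1})=\nu I$. Differentiating in $\nu$ and in $X$ gives, at $z$,
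$$\Phi_s(X^{-1})=I,\qquad\Phi_x(\Delta X)=\Phi_s(X^{-1}\Delta XX^{-1}).$$
Hence $\mu(z)=1$, $\rho_z^2=n$ and $\|(0,X^{-1/2}EX^{-1/2})\|_z=\|E\|_F$. Also, $\mathcal T_X$ fixes $I$, and it preserves the trace because $\operatorname{Tr}\Phi=X\bullet S$.

Take $\|E\|_F=1$ and let $\hat z=(X,X^{-1/2}(I+sE)X^{-1/2})$. Since $s\le\gamma/4$, we have $\hat z\in\mathcal K$ and $\mu(\hat z)\le2$. Admissibility and the definition of $d$ give
$$|\lambda_{\min}[\Phi(\hat z)]-1-s\lambda_{\min}[E]|\le2\varepsilon .$$
Since $s\le n\eta/\omega<4\sqrt n/\omega$, condition (5) and Taylor's theorem give
$$\|\Phi(\hat z)-I-s\mathcal T_X(E)\|_F\le\frac{\omega s^2}{2n}.$$
Therefore
$$|\lambda_{\min}[\mathcal T_X(E)]-\lambda_{\min}[E]|\le\frac{2\varepsilon}s+\frac{\omega s}{2n}\le\eta .$$
By Lemma 3.2, $\|\mathcal T_X^{\pm1}\|\le1+2n\eta=q$ throughout $\mathcal B_r$. The map $u$ of Lemma 3.1 then contradicts Lemma 3.3. ∎

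## 4 An Example

We now turn to the map (1). From here on $\mu=X\bullet S/n$, and $t=t(\mu)$ is a positive analytic function on $(0,\infty)$ satisfying
$$-2\le\mu\,t'(\mu)/t(\mu)\le0.\tag{6}$$
We set $\Psi=0$ on $\mathcal D\setminus\mathcal P$. For $(X,S)\in\mathcal P$, define
$$V=X^{1/2}SX^{1/2},\qquad N=-\log X,\qquad v=tV+N,\qquad\delta=\frac{1+\log\operatorname{cond}X}{t},$$
so that $e^{t\Psi}=X^{1/2}e^vX^{1/2}$.

The substitution $(X,S)\mapsto(aX,S/a)$ with $a>0$ leaves $\Psi$, $V$ and $\delta$ unchanged. When working at a given pair, we may therefore assume $\lambda_{\max}[X]=1$. Then
$$0\preceq N\preceq(\log\operatorname{cond}X)I.\tag{7}$$

### 4.1 The map and its Newton system

**Proposition 4.1.** *The map $\Psi$ is a standard central path map and is analytic on $\mathcal P$. On $\mathcal P$ it satisfies*
$$\lambda_{\min}[XS]-\delta\le\lambda_{\min}[\Psi]\le\lambda_{\min}[XS].\tag{8}$$

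*Proof.* Analyticity is clear. Taking determinants gives $\operatorname{Tr}\Psi=\operatorname{Tr}V=X\bullet S$, which yields (A3) and (A4). On $\mathcal P$, the equation $\Psi=\nu I$ means $v=t\nu I+N$, that is, $V=\nu I$. This gives (A2).

For continuity on $\mathcal D$, let $Y(s)=\exp(s(tXS+N))X^s$. Then $Y(0)=I$, $Y(1)=e^{t\Psi}$ and $Y'(s)=tY(s)X^{1-s}SX^s$. Gronwall's inequality, applied to $Y$ and to $Y^{-1}$, gives
$$\|\Psi(X,S)\|\le\int_0^1\|X^{1-s}SX^s\|\,ds .$$
By dominated convergence, the integral tends to zero as $(X,S)$ approaches a pair with zero product. Thus (A1) holds.

By (7), $v\succeq tV$, so $e^{t\Psi}\succeq e^{t\lambda_{\min}[V]}X$. This proves the first inequality in (8). By (3),
$$\|e^{-tV}\|=\|e^{N-v}\|\le\|e^{N/2}e^{-v}e^{N/2}\|=\|e^{-t\Psi}\|,$$
which is the second. Finally, $(X,S)$ is equivalent to $(I,V)$, where $\Psi=V$. Together with (8), this shows that $d=\mu-\lambda_{\min}[XS]$. ∎

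The level set $\Psi=W$ is given by $S=-\nabla f_W(X)$, where
$$f_W(X)=\frac{\operatorname{dist}(X,e^{tW})^2-\operatorname{dist}(X,I)^2}{2t}.$$
This explains the symmetry in the next proposition, which we verify by direct computation.

For $\Lambda\in\mathcal S^n$ with eigenvalues $\lambda_i$, let $\mathcal L_\Lambda$ be the operator that multiplies the $(i,j)$ entry by $\max\{\lambda_i,\lambda_j\}$ in an orthonormal eigenbasis of $\Lambda$.

**Proposition 4.2.** *Let $(X,S)\in\mathcal P$. Put $A=X^{-1/2}\Delta XX^{-1/2}$ and $B=X^{1/2}\Delta SX^{1/2}$. The first equation of (4) for $\Psi$ is equivalent to*
$$B+\mathcal H(A)=\sigma\mu I-V+E_0,\tag{9}$$
*where $\mathcal H$ is self-adjoint and, for some $\Lambda\in\mathcal S^n$,*
$$V\preceq\Lambda\preceq V+\delta I,\qquad\|\mathcal H-\mathcal L_\Lambda\|\le\delta,\qquad\|E_0\|_F\le2\sqrt n\,\delta.\tag{10}$$
*The operator $\Psi_x\Psi_s^*$ is self-adjoint at every pair in $\mathcal P$, and $(X,S)\in\mathcal C$ whenever $\delta<\lambda_{\min}[XS]$.*

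*Proof.* For $Y\succ0$, let
$$\Gamma_Y(X)=X^{-1}\log(YX^{-1})=X^{-1/2}\log(X^{-1/2}YX^{-1/2})X^{-1/2}.$$
Solving $W=\Psi(X,S)$ for $S$ gives
$$S=\Sigma(X,W)=\frac{\Gamma_Y(X)-\Gamma_I(X)}t,\qquad Y=e^{tW},\quad t=t(\operatorname{Tr}W/n).$$
Hence $\Psi_s^{-1}=\partial_W\Sigma$ and $\Psi_s^{-1}\Psi_x=-\partial_X\Sigma$. The Newton equation becomes
$$\Delta S-\partial_X\Sigma[\Delta X]=\partial_W\Sigma[\sigma\mu I-W].\tag{11}$$

*The derivative in $X$.* With $W$ fixed, $t$ and $Y$ are fixed, and
$$X^{1/2}\,\Gamma_Y(X+s\Delta X)\,X^{1/2}=(I+sA)^{-1}\log\big(e^v(I+sA)^{-1}\big).$$
Work in an eigenbasis of $v$, with eigenvalues $v_i$. The derivative at $s=0$ has entries
$$-A_{ij}v_j-e^{v_i}A_{ij}\frac{v_i-v_j}{e^{v_i}-e^{v_j}}=-A_{ij}\left(\max\{v_i,v_j\}+\frac{|v_i-v_j|}{e^{|v_i-v_j|}-1}\right),$$
with limits taken when $v_i=v_j$. The last fraction lies in $(0,1]$. So this derivative is $-\mathcal M_v(A)$, where $\mathcal M_v$ is self-adjoint and $\mathcal M_v-\mathcal L_v$ has spectrum in $[0,1]$.

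The same computation with $Y=I$ gives $\mathcal M_N$, whose spectrum lies in $[0,t\delta]$ by (7). After congruence by $X^{1/2}$, the left side of (11) is therefore $B+\mathcal H(A)$ with
$$\mathcal H=(\mathcal M_v-\mathcal M_N)/t .$$
The first two parts of (10) hold with $\Lambda=v/t$. Since $\mathcal H$ is congruent to $\Psi_s^{-1}\Psi_x$, and the eigenvalues of $\mathcal L_\Lambda$ are at least $\lambda_{\min}[XS]$, the last sentence of the proposition follows.

*The derivative in $W$.* Fix $X$, put $Z=tW$, and regard $v$ as the function $v(Z)=\log(X^{-1/2}e^ZX^{-1/2})$. Clearly $v'(Z)[I]=I$. We claim that
$$E_1=v'(Z)[Z]-v\quad\text{satisfies}\quad\|E_1\|_F\le\|N\|_F.\tag{12}$$
Let $\tilde Z=\log(Y^{1/2}X^{-1}Y^{1/2})$. Inequality (2) with base point $Y$ gives $\|Z-\tilde Z\|_F\le\operatorname{dist}(I,X)=\|N\|_F$. Moreover,
$$e^{(1+s)Z}=Y^{1/2}e^{sZ}Y^{1/2},\qquad X^{1/2}e^{(1+s)v}X^{1/2}=(YX^{-1})^sY=Y^{1/2}e^{s\tilde Z}Y^{1/2}.$$
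Inequality (2) with base point $X$, applied to these two matrices, gives
$$\|v((1+s)Z)-(1+s)v(Z)\|_F\le\operatorname{dist}(e^{sZ},e^{s\tilde Z})=|s|\,\|Z-\tilde Z\|_F+o(s).$$
This proves (12).

Now move $W$ with velocity $\sigma\mu I-W$. Then $\dot t=\theta t$, where $\theta=-(1-\sigma)\mu t'/t\in[0,2]$ by (6), and $\dot Z=t\sigma\mu I+(\theta-1)Z$. Since $X^{1/2}\Sigma X^{1/2}=(v-N)/t$, the right side of (11), after congruence by $X^{1/2}$, equals
$$\sigma\mu I+\frac{(\theta-1)(v+E_1)-\theta(v-N)}t=\sigma\mu I-V+\frac{(\theta-1)(E_1+N)}t.$$
Let $E_0$ be the last term. By (7) and (12), $\|E_0\|_F\le2\|N\|_F/t\le2\sqrt n\,\delta$. ∎

### 4.2 Iteration complexity

In view of Theorem 3.5, we estimate the step without using $\Psi''$. Put
$$\beta=1-\gamma,\qquad\bar\alpha=\frac{\sigma\gamma\beta}{32n}.$$

**Lemma 4.3.** *Let $(X,S)\in\mathcal N(\gamma)$ be feasible, and suppose that*
$$\delta\le\frac{\sigma\gamma\beta}{12\sqrt n}\,\mu.\tag{13}$$
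*Then $(X,S)\in\mathcal C$. For every $\alpha\in[0,\bar\alpha]$, the pair $(X+\alpha\Delta X,S+\alpha\Delta S)$ lies in $\mathcal N(\gamma)$ and has gap $(1-\alpha+\alpha\sigma)\mu$.*

*Proof.* Since $\delta<\beta\mu$, Proposition 4.2 gives $(X,S)\in\mathcal C$. The trace of the first equation of (4), together with $\Delta X\bullet\Delta S=0$, gives the formula for the gap for every $\alpha$.

Dividing (9), (10) and (13) by $\mu$, we may take $\mu=1$. Then $V\succeq\beta I$ and $\operatorname{Tr}V=n$. With $h=n/\beta$,
$$\|(\sigma I-V)V^{-1/2}\|_F^2\le n(\sigma^2/\beta-2\sigma+1)\le h.\tag{14}$$

Choose the orthonormal basis so that $\Lambda$ is diagonal with nonincreasing entries. Let $U$ be the upper triangular matrix with $U+U^T=A$. Then $\mathcal L_\Lambda(A)=\Lambda U+U^T\Lambda$. Put
$$p^2=A\bullet\mathcal L_\Lambda(A)=\sum_{i,j}\max\{\lambda_i,\lambda_j\}A_{ij}^2.$$
Since $\beta I\preceq V\preceq\Lambda$, each of $\beta\|A\|_F^2$, $\|V^{1/2}A\|_F^2$ and $2\|V^{1/2}U\|_F^2$ is at most $p^2$.

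Take the inner product of (9) with $A$. Using $A\bullet B=0$, (10) and (14), we get
$$p^2\le p\sqrt h+(\delta/\beta)p^2+2\delta p\sqrt h .$$
As $\delta\le\beta/12$, it follows that $p\le\frac43\sqrt h$. Consequently
$$\|A\|_F\le\frac{4\sqrt n}{3\beta},\qquad\|V^{1/2}U\|_F^2\le h,\qquad\|U\|_F^2\le h/\beta.\tag{15}$$

Replacing $\mathcal H(A)$ by $VU+U^TV$ in (9) gives
$$B+VU+U^TV=M,\qquad M=\sigma I-V+E,$$
where, by (10), (13) and (15),
$$\|E\|_F\le\delta(2\sqrt n+3\|A\|_F)\le\sigma\gamma/2 .$$
Hence $\|MV^{-1/2}\|_F\le\frac32\sqrt h$ and $\|MU\|_F\le\frac32h$. Also,
$$V+\alpha M\succeq\tau I,\qquad\tau=\beta(1-\alpha+\alpha\sigma)+\alpha\sigma\gamma/2,$$
and $\tau\le2\beta$ for $\alpha\le\bar\alpha$.

Let $P=I-\alpha U$. By (15), $\alpha\|U\|\le1/32$. Direct expansion gives
$$V+\alpha B=P^T(V+\alpha M)P+\alpha^2\big(MU+U^TM-U^TVU-\alpha U^TMU\big).$$
The matrix in the last parentheses has norm at most $(4+3/64)h$, and $\|P^{-1}\|\le32/31$. Therefore
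$$P^{-T}(V+\alpha B)P^{-1}\succeq(\tau-5\alpha^2h)I.\tag{16}$$
Similarly,
$$P(I+\alpha A)P^T=(I-\alpha^2U^2)(I-\alpha^2U^2)^T-\alpha^2PUU^TP^T\succeq(1-4\alpha^2h/\beta)I.\tag{17}$$

Both lower bounds are positive, so the new pair is in $\mathcal P$. The product of the matrices in (17) and (16) is similar to $(X+\alpha\Delta X)(S+\alpha\Delta S)$. Its smallest eigenvalue is at least
$$(1-4\alpha^2h/\beta)(\tau-5\alpha^2h)\ge\tau-13\alpha^2h\ge\beta(1-\alpha+\alpha\sigma),$$
because $\alpha h\le\sigma\gamma/32$. ∎

**Theorem 4.4.** *Let $\gamma,\sigma\in(0,1)$, and let $(X^0,S^0)\in\mathcal N(\gamma)$ be feasible with gap $\mu_0$. Define $\Psi$ by (1) with*
$$t(\mu)=\frac{T\log(e+1/\mu)}\mu,\qquad T\ge\frac{12\sqrt n}{\sigma\gamma\beta}\left(2+\log\frac{4n^2\max\{1,\mu_0\}\operatorname{cond}X^0}{\beta^2}\right).\tag{18}$$
*Then every iterate of the unscaled long-step algorithm based on $\Psi$ lies in $\mathcal C$, and*
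$$\mu_k\le\left(1-\frac{\sigma(1-\sigma)\gamma(1-\gamma)}{32n}\right)^k\mu_0 .$$
*For fixed $\gamma$ and $\sigma$, the algorithm thus reaches $\mu_k\le2^{-L}\mu_0$ in $\mathcal O(nL)$ iterations, for every $L>1$.*

*Proof.* The function in (18) satisfies (6). Let $(X,S)\in\mathcal N(\gamma)$ be feasible with $\mu\le\mu_0$. From $(X-X^0)\bullet(S-S^0)=0$ we obtain
$$X\bullet S^0+X^0\bullet S\le2n\mu_0 .$$
Since $S^0\succeq\beta\mu_0(X^0)^{-1}$ and $S\succeq\beta\mu X^{-1}$, it follows that
$$\frac{\beta\mu}{2n\mu_0}X^0\preceq X\preceq\frac{2n}\beta X^0,\qquad\operatorname{cond}X\le\frac{4n^2\mu_0}{\beta^2\mu}\operatorname{cond}X^0 .$$
Let $D$ be the quantity in large parentheses in (18). Then
$$1+\log\operatorname{cond}X\le D-1+\log(1/\mu)\le D\log(e+1/\mu),$$
so $\delta\le D\mu/T$ and (13) holds. By induction, Lemma 4.3 applies at every iterate, and every stepsize is at least $\bar\alpha$. ∎

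One scaling of the data by $(X^0)^{-1/2}$ and one division of the objective by $\mu_0$ give $X^0=I$ and $\mu_0=1$. After this normalization, $T$ can be chosen from $n$, $\gamma$ and $\sigma$ alone. We do not claim that a single choice of $T$ makes the Newton system positive definite on all of $\mathcal P$.

### 4.3 Sharpness of the lower bound

The following estimate is proved in the appendix.

**Lemma 4.5.** *Let $t(\mu)=T/\mu$ with $T\ge1$. On each compact subset of $\mathcal P$, the second derivative of $\Psi$ is $\mathcal O(T)$, with a constant depending only on that subset and $n$.*

**Theorem 4.6.** *Fix $n$, $\gamma\in(0,1)$ and $K>1$. There is a constant $c'=c'(n,\gamma,K)$ such that the following holds for $0<\varepsilon\le\beta/2$. For the standard map $\Psi$ with $t(\mu)=(1+\log K)/(\varepsilon\mu)$, the set $\mathcal C_0=\mathcal K(\gamma,K)$ is $\varepsilon$-admissible and $\Omega(\gamma)\le c'/\varepsilon$.*

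*Consequently, the infimum of $\Omega(\gamma)$ over all standard maps for which $\mathcal K(\gamma,K)$ is $\varepsilon$-admissible is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* On $\mathcal K$ we have $\delta\le\varepsilon\mu<\lambda_{\min}[XS]$. Admissibility follows from Propositions 4.1 and 4.2.

For this $t$, we have $\Psi(aX,bS)=ab\,\Psi(X,S)$ for all $a,b>0$. Hence $\Psi_x(X)=\Psi_s(S)=\Psi$ and $\rho_z^2=n\mu$. Condition (5) is invariant under these dilations, so it suffices to verify it on the compact slice of $\mathcal K$ where $\mu=\lambda_{\max}[X]=1$.

On that slice, (10) places the spectrum of $\mathcal H$ in $[\beta/2,n+1]$. The norms $\|\cdot\|_z$ are therefore equivalent to the Euclidean norm, with constants independent of $z$ and $\varepsilon$. For $\omega=c'/\varepsilon$ with $c'$ large, all ellipsoids in (5) lie in one compact subset of $\mathcal P$ that does not depend on $\varepsilon$. After a further increase of $c'$, Lemma 4.5 gives (5).

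The last statement follows by combining this bound with Theorem 3.5. ∎

The two bounds match only in their dependence on $\varepsilon$. We have not determined the optimal dependence on $n$ and $K$.

## Appendix

**Proof of Lemma 4.5.** Regard $Z(X,v)=\log(X^{1/2}e^vX^{1/2})$ as a function of independent variables. We first show that, for $X$ in a compact subset of $\mathcal S^n_{++}$ and all $v\in\mathcal S^n$,
$$Z,\ Z_X,\ Z_{XX}=\mathcal O(1+\|v\|),\qquad Z_v,\ Z_{Xv},\ Z_{vv}=\mathcal O(1).\tag{19}$$

Let $f(x)=1/(1+e^{-x})$ and $F_s=f(v-sI)$, so that $0\prec F_s\prec I$. The scalar identity $x=\int_{\mathbb R}(f(x-s)-f(-s))\,ds$, applied to $Z$, gives
$$Z=\int_{\mathbb R}\big(G(X,F_s)-f(-s)I\big)\,ds,\qquad G(X,F)=X^{1/2}\big(I+F(X-I)\big)^{-1}FX^{1/2}.$$
For $0\preceq F\preceq I$,
$$\det(I+F(X-I))=\det(I-F+F^{1/2}XF^{1/2})>0 .$$
Thus $G$ is smooth near the relevant compact set, and its derivatives of each fixed order are bounded there.

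Since $G(X,0)=0$ and $G(X,I)=I$, both $G_X$ and $G_{XX}$ are $\mathcal O(\min\{\|F\|,\|I-F\|\})$. At $F=F_s$, the integral of this quantity over $s$ is $\mathcal O(1+\|v\|)$. The bound on $Z$ itself is immediate from its definition. This proves the first half of (19).

By the Daleckii–Krein formulas [8, Section 6.6], the first and second derivatives of $F_s$ in $v$ are, in an eigenbasis of $v$, finite sums whose coefficients are the first and second divided differences of $f(\cdot-s)$ at the eigenvalues of $v$. These divided differences are averages of translates of $f'$ and $f''/2$. They are therefore bounded, and their absolute values have bounded integrals over $s$, uniformly in $v$. The chain rule gives the second half of (19). Differentiation under the integral is justified because the integrands decay exponentially in $|s|$, locally uniformly in $(X,v)$.

Finally,
$$\Psi=\frac{\mu}{T}\,Z\Big(X,\ \frac{TV}{\mu}-\log X\Big).$$
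On a compact subset of $\mathcal P$, the second argument of $Z$ and its first two derivatives in $(X,S)$ are $\mathcal O(T)$. By (19) and the chain rule, the composite function $Z$ and its first two derivatives are $\mathcal O(T^2)$. Multiplication by $\mu/T$ gives $\Psi''=\mathcal O(T)$. ∎
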